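# Gradient Coding Beyond Block Designs: The Price of Equal Loads and Binary Coefficients with Many Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a gradient code built from a balanced incomplete block design (BIBD), every worker returns an unweighted sum of exactly $L$ of the $K$ partial gradients. We determine what equal loads and binary coefficients cost when an adversary lets only a fixed fraction $q$ of the $N$ workers respond. We take $L\to\infty$ and $L/K\to0$, and measure squared error in units of $K/L$. Our lower bounds hold for every $N$, and the matching constructions require $N/K\to\infty$.

Symmetric BIBDs have error $1/q-1$. We find the exact limiting error of the best binary code with equal loads. It equals $\ln(1/q)$, which is optimal even among real codes, for $q\ge q^*\approx0.2313$. Below $q^*$ a different attack takes over, and the error grows like $1/q-3$. Unequal loads reduce the binary optimum to $(1+o(1))/\sqrt{2q}$ as $q\to0$, which beats every BIBD by an unbounded factor. With at most $a\le\ln(1/q)$ distinct nonzero coefficients, the optimum is $\Theta(a\,q^{-1/(a+1)})$. The equal-load result rests on a sharp mean-variance inequality for atoms of infinitely divisible laws.

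## I. Introduction

A synchronous step of distributed gradient descent is delayed by its slowest workers, the *stragglers*. Gradient coding [1] splits the data into $K$ parts and has each of $N$ workers return one linear combination of at most $L$ partial gradients. Exact recovery despite a constant fraction of stragglers forces $L$ to be a constant fraction of $K$. Approximate gradient codes [2], [3] accept some error in return for a much smaller load.

Suppose that an adversary chooses the $qN$ workers that respond. For $N=K$, Raviv et al. [2] obtained squared error at most $4(1/q-1)K/L$ from Ramanujan graphs, and proved a lower bound of about $(1-q)K/L$.

Kadhe, Koyluoglu and Ramchandran [4] took the data parts to be the points of a BIBD and the workers to be its blocks. For symmetric designs they computed the error exactly; it is about $(1/q-1)K/L$. They also introduced the *adversarial threshold*, the number of stragglers needed to deprive a given number of parts of all their workers.

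Later constructions [5], [6] aim at the error of designs over a wider range of parameters. The lower bound of [7] for communication-efficient codes again deprives data parts of their workers. Glasgow and Wootters [8] studied load $L=2$ with many more workers than parts, and their adversarial guarantee is also about $(1/q-1)K/L$. Unequal loads appear in [3], [5], [9], [10], but we know of no result showing that they help against adversarial stragglers.

The construction of [4] accepts any BIBD. By Fisher's inequality, symmetric designs are those with the fewest blocks, so one may hope to do better by using more. We ask how far this can go, and whether the limit is caused by the equal loads or by the binary coefficients.

**Our Contributions:** Fix $q$ and let $L\to\infty$ with $L/K\to0$. Errors below are in units of $K/L$. All lower bounds hold for every $N$, and all upper bounds hold once $N/K\to\infty$, however slowly.

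1. The best binary code with equal loads has limiting error $\phi(q)$, given explicitly in (3). The complete design attains it, so this is the exact limit of the construction of [4]. Up to about $76.9\%$ stragglers, no real code is asymptotically better. As $q\to0$, however, $\phi(q)=1/q-3+O(q)$, which barely improves on symmetric designs.
2. With unequal loads of at most $L$, the best binary code has error $(1+o(1))/\sqrt{2q}$ as $q\to0$.
3. With at most $a\le\ln(1/q)$ distinct nonzero coefficients, the best error is between $\frac1{50}a\,q^{-1/(a+1)}$ and $3a\,q^{-1/(a+1)}$.

We know of no earlier guarantee below $1/q-1$ in this regime. We do not determine the optimum for $N=K$.

The upper bounds are anti-concentration statements. The closest such result is due to Fox, Kwan and Sauermann [11, Thm. 1.8]: a linear form in sparse Bernoulli variables takes any given nonzero value with probability at most $1/e+o(1)$. We use its Poisson version, and find the sharp dependence of a point probability on the mean and variance.

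## II. Framework

**Notation:** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_{\mathcal T}$ for the indicator vector of a set $\mathcal T$. Norms are Euclidean. For a vector $\mathbf x$, let $\mathbf x^+$ and $\mathbf x^-$ be its positive and negative parts, and let $\mathbf x(\mathcal T)=\sum_{i\in\mathcal T}x_i$.

### A. Gradient Codes

A code is a matrix $\mathbf E\in\mathbb R^{K\times N}$ with at most $L$ nonzero entries in each column. It is *binary* if its entries lie in $\{0,1\}$, and *balanced* if it is binary and every column has exactly $L$ ones. It is an *$a$-letter code* if its nonzero entries take at most $a$ distinct real values.

As in [3], [4], the error for a set $\mathcal F$ of responding workers is $\mathrm{err}_{\mathcal F}(\mathbf E)=\min_{\mathbf v}\|\mathbf E_{\mathcal F}\mathbf v-\mathbf 1\|^2$, where $\mathbf E_{\mathcal F}$ consists of the columns indexed by $\mathcal F$.

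**Definition 1.** For $0<q<1$, the *normalized worst-case error* is
$$e_q(\mathbf E)=\frac LK\max_{|\mathcal F|\ge qN}\mathrm{err}_{\mathcal F}(\mathbf E).$$

Throughout, $q$ and $a$ are fixed, and limits are taken along an arbitrary sequence of parameters with
$$L\to\infty,\qquad L/K\to0.\tag{1}$$
Statements about $q\to0$ refer to a second limit, taken afterwards.

### B. A Dual Description of the Error

Define the *score* of $\mathbf x\in\mathbb R^K$ by $\gamma(\mathbf x)=\frac LK\langle\mathbf x,\mathbf 1\rangle^2/\|\mathbf x\|^2$, with $\gamma(\mathbf 0)=0$. The least-squares residual is the projection of $\mathbf 1$ onto the orthogonal complement of the columns of $\mathbf E_{\mathcal F}$. It has the largest score in that complement. Hence
$$e_q(\mathbf E)=\max\{\gamma(\mathbf x):\mathbf x\text{ is orthogonal to at least }qN\text{ columns}\}.\tag{2}$$

For a finitely supported distribution $\mathcal D$ on columns, we similarly let $e_q(\mathcal D)$ be the largest $\gamma(\mathbf x)$ subject to $\Pr_{\mathbf u\sim\mathcal D}(\langle\mathbf x,\mathbf u\rangle=0)\ge q$. A standard sample-compression argument [12] shows that it suffices to design $\mathcal D$.

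**Lemma 1.** For $0<q'<q<1$ there is a constant $C$ with the following property. If $N\ge CK$ and the columns of $\mathbf E$ are drawn independently from $\mathcal D$, then $e_q(\mathbf E)\le e_{q'}(\mathcal D)$ with probability at least $1-e^{-K}$.

*Proof:* Let $\delta=q-q'$ and $C\ge2/\delta$. Fix $K$ column indices, condition on those columns, and let $\mathcal V$ be their span. If $\mathcal D(\mathcal V)<q'$, Hoeffding's inequality shows that $\mathcal V$ contains $qN$ or more columns with probability at most $e^{-\delta^2N/2}$. There are at most $(eN/K)^K$ index sets, so for large $C$ the total failure probability is at most $e^{-K}$.

The span of any $qN$ or more columns is spanned by $K$ of them. Outside the failure event, it therefore has $\mathcal D$-measure at least $q'$. Now apply (2). ∎

## III. Preliminaries on Designs and Poisson Sums

A BIBD on $K$ points is a family of $L$-subsets, called blocks, that covers every pair of points the same number $\lambda$ of times. Its incidence matrix is a balanced code. The *complete design* consists of all $L$-subsets, and a *symmetric* design has $N=K$ blocks.

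By [4, Thm. 1], a symmetric design with $S$ stragglers has error $(L-\lambda)S/(L^2-\lambda S)$, where $\lambda=L(L-1)/(K-1)$. Under (1), this gives $e_q\to1/q-1$. Repeating all blocks equally often does not change this limit.

We use three classical facts.

- **(F1)** Weak limits of shifted row sums of independent, uniformly asymptotically negligible random variables are infinitely divisible [13, Thm. 9.3].
- **(F2)** An infinitely divisible law with an atom is the law of $d+\sum_{t\in\omega}t$. Here $d\in\mathbb R$, and $\omega$ is a Poisson process with a finite intensity measure $\nu$ on $\mathbb R\setminus\{0\}$ [13, Thm. 27.4].
- **(F3)** For such a process, $\mathbb E\sum_{t\in\omega}f(t,\omega)=\int\mathbb Ef(t,\omega+\delta_t)\,\nu(dt)$ whenever $f$ is nonnegative or integrable (the Mecke formula). For bounded $g\ge0$, the process with intensity $g\nu$ has density $e^{\int(1-g)d\nu}\prod_{t\in\omega}g(t)$ with respect to the original one [14].

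## IV. Gradient Codes with Many Workers

### A. Gradient Codes with Equal Loads

For $q\le1/e$, let $c\in(0,1]$ solve $ce^{-c}=q$. Define
$$\phi(q)=\begin{cases}\ln(1/q),&q>1/e,\\[2pt] \max\{\ln(1/q),\ (1-c)^2/c\},&q\le1/e.\end{cases}\tag{3}$$
This function is continuous and decreasing. The second term is the larger one exactly when $1/c+\ln c>2$, that is, when $q<q^*\approx0.2313$.

**Construction 1.** Give each worker an independent, uniformly random $L$-subset of the parts, with all coefficients equal to $1$.

**Theorem 1.** Assume (1) and fix $q\in(0,1)$.

1. The complete design has $\limsup e_q\le\phi(q)$.
2. If $N/K\to\infty$, then for every fixed $\zeta>0$, Construction 1 has $e_q\le\phi(q)+\zeta$ with probability tending to $1$.

*Proof:* (Sketch) After scaling, the sum of a vector of high score over a random block has an infinitely divisible subsequential limit. We apply Theorem 2 below to that limit. The full proof is in Appendix B. ∎

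**Theorem 2.** If $Z$ is infinitely divisible with finite variance and $\Pr(Z=0)=q>0$, then
$$(\mathbb EZ)^2\le\phi(q)\operatorname{Var}Z.$$
For every $q\in(0,1)$, equality is attained by a nonconstant $Z$.

*Proof:* See Appendix A. ∎

**Remark 1.** Without infinite divisibility, the best constant is $1/q-1$, by Cantelli's inequality. This is exactly the error of symmetric designs.

### B. Binary Gradient Codes with Unequal Loads

**Construction 2.** Fix $\delta\in(0,1)$. Independently for each worker, choose an integer $n\in[\delta L,L]$ with probability proportional to $n$. Give the worker a uniformly random $n$-subset, with all coefficients equal to $1$.

**Theorem 3.** For every $\zeta>0$ there are $\delta,q_0>0$ such that the following holds for each fixed $q<q_0$. Under (1) and $N/K\to\infty$, Construction 2 has
$$e_q\le\frac{1+\zeta}{\sqrt{2q}}$$
with probability tending to $1$.

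*Proof:* (Sketch) Add the entries of a vector of score $M$ in random order. The resulting walk reaches zero between times $\delta L$ and $L$ with probability $O(1/M)$. When it does, it spends an expected $O(L/M)$ steps there. A random load therefore gives a zero sum with probability $O(1/M^2)$. Appendix D gives the full proof, including the constant. ∎

### C. Gradient Codes with a Small Alphabet

**Construction 3.** Let $\ell=\lfloor L/(a+1)\rfloor$ and $\epsilon>0$. Independently for each worker, order the parts at random and cut off consecutive initial segments $\mathcal B_1,\dots,\mathcal B_a$. Their lengths are independent, with $|\mathcal B_1|$ uniform on $\{\ell+1,\dots,2\ell\}$ and the others uniform on $[\ell]$. The worker's column is $\sum_{j=1}^a\epsilon^{j-1}\mathbf 1_{\mathcal B_j}$.

**Theorem 4.** Fix $a\ge1$ and $q\in(0,1)$, and assume (1) and $N/K\to\infty$. If $\epsilon$ is small enough in terms of $K,L,a,q$, then Construction 3 has
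$$e_q\le3a\,q^{-1/(a+1)}$$
with probability tending to $1$.

*Proof:* (Sketch) Expanding the residual in powers of $\epsilon$ turns each orthogonality relation into $a$ triangular equations. For a residual of score $M$, the first holds with probability $O(a^2/M^2)$. Each later one holds with conditional probability $O(a/M)$, outside a negligible event. The full proof is in Appendix E. ∎

**Remark 2.** These codes are decoded by least squares, so they give up the closed-form decoder of [4]. For $a\ge2$, we make no claim about the size of $\epsilon$ or about numerical stability.

## V. Performance Comparison

The table combines these theorems with the lower bounds of Section VI. All rows have the same $K$, the same maximum load $L$, and $N/K\to\infty$.

| Codes | Limiting normalized error |
|---|---|
| Symmetric BIBD with repeated blocks [4] | $1/q-1$ |
| Best balanced code | $\phi(q)$ |
| Best binary code | $(1+o(1))/\sqrt{2q}$ as $q\to0$ |
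| Best $a$-letter code, $a\le\ln(1/q)$ | $\Theta(a\,q^{-1/(a+1)})$ |

At $q=1/4$, symmetric designs have error $3$, whereas Construction 1 has the optimal error $\ln4\approx1.39$.

At $q=1/100$, symmetric designs have error $99$, and the best balanced code has error about $97$. Theorem 4 with $a=1$ gives a binary code with error at most $30$, although it assigns less work on average.

## VI. Limits on Robustness Against Adversarial Straggling

**Theorem 5.** Assume (1), and let $N$ be arbitrary.

1. For $q\in(0,1)$, every sequence of real codes has $\liminf e_q\ge\ln(1/q)$.
2. For $q\in(0,1)$, every sequence of balanced codes has $\liminf e_q\ge\phi(q)$.
3. For every $\zeta\in(0,1)$ and every sufficiently small $q$, every sequence of binary codes has $\liminf e_q\ge(1-\zeta)/\sqrt{2q}$.
4. For $1\le a\le\ln(1/q)$, every sequence of $a$-letter codes has $\liminf e_q\ge\frac1{50}a\,q^{-1/(a+1)}$. The letters may vary along the sequence.

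*Proof:* See Appendix F. ∎

Part 1 is the familiar averaging argument for dispersers (cf. [15]), applied to the adversarial threshold. Parts 2–4 use vectors with entries of both signs, which cancel in the messages of the responding workers. For $L=2$, such cancellation occurs in the unbalanced bipartite components of [8].

**Remark 3.** By Theorems 1 and 5, the complete design is asymptotically optimal among all real codes for $q\ge q^*$. In that range, its error is asymptotic to the number of parts that the adversary can deprive of all workers, namely $(1+o(1))\frac KL\ln(1/q)$. As $q\to0$, that number underestimates its error by an unbounded factor.

**Remark 4.** By Theorems 4 and 5, when $N/K\to\infty$ and $q$ is small, $\Theta(\ln(1/q))$ letters are necessary and sufficient to come within a constant factor of $\ln(1/q)$.

## Appendix A: Proof of Theorem 2

Equality holds for $\mathrm{Poisson}(\ln(1/q))$ when $q\ge q^*$, and for $1-\mathrm{Poisson}(c)$ when $q\le q^*$.

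For the inequality, we may assume $\mathbb EZ\ne0$. Put $\Phi=(\mathbb EZ)^2/\operatorname{Var}Z$. By (F2), $Z=d+U-V$, where $U$ and $-V$ are the independent sums of the positive and the negative points of $\omega$. We have $\mathbb EZ=d+\int t\,d\nu$ and $\operatorname{Var}Z=\int t^2d\nu$. Let $\alpha=\nu((0,\infty))$.

The partial sums of a sequence of positive jumps visit any level at most once. As in [16], [11], this gives
$$\Pr(U=0)=e^{-\alpha},\qquad\Pr(U=y)\le\max_{j\ge1}\frac{e^{-\alpha}\alpha^j}{j!}\le\frac1e\quad(y>0).\tag{4}$$
When $\alpha\le1$, the maximum equals $\alpha e^{-\alpha}$.

**Case 1: $d\ne0$.** Replacing $Z$ by $-Z$ if necessary, assume $d<0$. Then $Z=0$ requires $U=V-d>0$. Conditioning on $V$ in (4) gives $q\le1/e$ and $\alpha\ge c$. Consequently, every atom of $Z$ has mass at most $\max\{e^{-\alpha},1/e\}\le e^{-c}$. Thus
$$g(t):=\Pr(Z=-t)/q\le1/c\quad\text{for all }t.$$

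By (F3), $\mathbb E[\sum_{t\in\omega}f(t)\mid Z=0]=\int fg\,d\nu$. Taking $f(t)=t$ gives $d=-\int tg\,d\nu$, so $\mathbb EZ=\int t(1-g)\,d\nu$. By Cauchy–Schwarz,
$$\Phi\le\int(1-g)^2d\nu.\tag{5}$$

We bound this integral by an entropy, in the spirit of [17]. Let $H(u)=u\ln u-u+1$, with $H(0)=1$. Replace the intensity $\nu$ by $g\nu$, keeping $d$ fixed. By (4), the event $Z=0$ still has probability at most $1/e$. By (F3) and Jensen's inequality,
$$\frac1e\ \ge\ q\,e^{\int(1-g)d\nu}\,\mathbb E\Big[\prod_{t\in\omega}g(t)\,\Big|\,Z=0\Big]\ \ge\ q\,e^{\int H(g)d\nu}.$$
Jensen's inequality applies because $g|\ln g|$ is bounded and, given $Z=0$, almost surely no point of $\omega$ has $g(t)=0$. It follows that
$$\int H(g)\,d\nu\le\ln(1/q)-1=c-1-\ln c=cH(1/c).$$

If $c=1$, then $g=1$ almost everywhere and (5) gives $\Phi=0$. Otherwise, observe that
$$\frac{H(u)}{(u-1)^2}=\int_0^1\frac{1-r}{1+r(u-1)}\,dr$$
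decreases in $u$. Since $g\le1/c$, inequality (5) yields
$$\Phi\le\frac{(1/c-1)^2}{H(1/c)}\int H(g)\,d\nu\le\frac{(1-c)^2}c.$$

**Case 2: $d=0$.** Multiply $Z$ by a nonzero constant so that $\mathbb EZ=\operatorname{Var}Z=\Phi$, and define $U,V,\alpha$ for the rescaled variable. Put $\mu=\mathbb EU$, $v=\operatorname{Var}U$ and $b=2\mu-v$. Then $v>0$ and
$$\alpha\ge\mu^2/v\ge b,\qquad\Phi=b-2\,\mathbb EV-\operatorname{Var}V.$$

For $\theta\ge0$, apply (4) to the intensity $e^{-\theta t}\nu(dt)$ on $(0,\infty)$. Using $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we obtain, for $y>0$,
$$\Pr(U=y)\le e^{-1+\theta y}\,\mathbb Ee^{-\theta U}\le\exp\big(-1+\theta(y-\mu)+\theta^2v/2\big).\tag{6}$$

*Suppose $b\le2$.* Taking $\theta=1$ and $\theta=0$ in (6) gives
$$\Pr(U=y)\le e^{-b+\min\{y,1\}}\le e^{-b}(1+2y).$$
This also holds at $y=0$, since $\alpha\ge b$. Averaging over $y=V$ gives $q\le e^{-b}(1+2\,\mathbb EV)\le e^{-\Phi}$. Hence $\Phi\le\ln(1/q)$.

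*Suppose $b>2$.* Put $w=\mu-y$ and $w_+=\max\{w,0\}$. Optimizing (6) gives $\Pr(U=y)\le\exp(-1-w_+^2/(2v))$. This also holds at $y=0$, since $\alpha\ge\mu^2/v>2$. For every $\tau\ge0$,
$$e^{-w_+^2/(2v)}\le\frac{2v}{2v+w_+^2}\le(1-\tau w)^2+2v\tau^2.$$
The last step is immediate for $w\le0$, and follows by minimizing over $\tau$ for $w>0$.

Average over $y=V$, using $\mathbb E(\mu-V)=\Phi$ and $\operatorname{Var}V+2v\le2\Phi$. With $\tau=1/(\Phi+2)$, we get
$$eq\le(1-\tau\Phi)^2+2\tau^2\Phi=\frac2{\Phi+2},\qquad\text{so}\qquad\Phi\le\frac2{eq}-2.$$

It remains to compare this bound with $\phi(q)$. The convex function $2e^{u-1}-2-u$ is negative at $u=0$ and at $u=\ln4$. Hence the bound is at most $\ln(1/q)$ when $q\ge1/4$. When $q\le1/4$, the inequality $e^c\le1+c+c^2$ gives
$$\frac2{eq}-2\le\frac1q-3=\frac{e^c}c-3\le\frac{(1-c)^2}c.\qquad∎$$

## Appendix B: Proof of Theorem 1

Suppose that the complete design has $e_q\ge M>0$ along a subsequence. Choose $\mathbf x$ as in (2), scaled so that $\langle\mathbf x,\mathbf 1\rangle=K/L$. Then $\|\mathbf x\|^2\le K/(LM)$. The centered vector $\mathbf y=\mathbf x-\mathbf 1/L$ obeys the same bound.

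We use Hájek's coupling [18]. Let $\pi$ be a uniform permutation of $[K]$, and let $T\sim\mathrm{Bin}(K,L/K)$ be independent of it. Put
$$Z_K=1+\sum_{i\le L}y_{\pi(i)},\qquad Z_K'=1+\sum_{i\le T}y_{\pi(i)}.$$
The variable $Z_K$ is the sum of $\mathbf x$ over a random block, so $\Pr(Z_K=0)\ge q$.

A sum of $n$ entries of $\mathbf y$ sampled without replacement has second moment at most $n\|\mathbf y\|^2/K$. Therefore
$$\mathbb E(Z_K-Z'_K)^2\le\frac{\mathbb E|T-L|}{LM}\le\frac1{M\sqrt L}\to0.$$

Also, $Z'_K=1+\sum_iy_i\xi_i$ with independent $\xi_i\sim\mathrm{Bernoulli}(L/K)$. It has mean $1$ and variance at most $1/M$, so a further subsequence converges weakly to some $Z$. Each summand is nonzero with probability at most $L/K\to0$, so $Z$ is infinitely divisible by (F1).

The bounded second moments give $\mathbb EZ=1$ and $\operatorname{Var}Z\le1/M$. Since $Z_K$ has the same limit and $\{0\}$ is closed, $\Pr(Z=0)\ge q$. Theorem 2 and the monotonicity of $\phi$ give $M\le\phi(q)$, which proves part 1.

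Part 2 follows from Lemma 1 and the continuity of $\phi$. ∎

## Appendix C: Partial Sums in Random Order

Let $W_0=0,W_1,\dots,W_m$ be the partial sums of the entries of $\mathbf y\in\mathbb R^m$, taken in uniformly random order. Let $\sigma=W_m$.

The sequence $(W_n-n\sigma/m)/(m-n)$, $n<m$, is a martingale [19], and $\operatorname{Var}W_t\le t\|\mathbf y\|^2/m$. For $t<m$ and $h>0$, Kolmogorov's maximal inequality therefore gives
$$\Pr\Big(\max_{n\le t}|W_n-n\sigma/m|\ge h\Big)\le\frac{mt\|\mathbf y\|^2}{(m-t)^2h^2}.\tag{7}$$

The next lemma uses a weighted form of the cycle lemma [20].

**Lemma 2.** Let $z<\sigma$. For $0\le n<m$, let $\mathcal G_n\subseteq\{W_n=z\}$ be an event determined by the first $n$ terms. Then
$$\sum_n\Pr(\mathcal G_n)\le\frac{m\|\mathbf y^+\|^2}{(\sigma-z)^2}\Pr\Big(\bigcup_n\mathcal G_n\Big).$$

*Proof:* Consider any sequence $u_1,\dots,u_k$ with sum $\beta>0$. Extend it periodically, and let $P_i$ be its partial sums. Call $i$ *good* if $P_j>P_i$ for all $j>i$. Good indices exist and form a $k$-periodic set. Let $r$ be their number in one period.

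If $i$ is good, the next good index $i'$ is the last minimizer of $P_j$ over $j>i$. Hence $P_{i'}-P_i\le u_{i+1}$. Summing over one period and applying Cauchy–Schwarz gives $\beta\le\sqrt r\,\|\mathbf u^+\|$. Thus a random cyclic shift has all its nonempty partial sums positive with probability at least $\beta^2/(k\|\mathbf u^+\|^2)$. By averaging, the same holds for a uniformly random ordering.

Now condition on the first $n$ terms, and suppose that $\mathcal G_n$ holds. The remaining terms sum to $\sigma-z$. The walk therefore stays strictly above $z$ after time $n$ with probability at least $(\sigma-z)^2/(m\|\mathbf y^+\|^2)$. The events "$\mathcal G_n$ holds and $n$ is the last visit to $z$" are disjoint, and the lemma follows. ∎

## Appendix D: Proof of Theorem 3

Fix $M>0$, and let $\gamma(\mathbf x)\ge M$. Scale $\mathbf x$ so that its entries sum to $K$. Then $s:=\|\mathbf x\|^2/K\le L/M$. Let $W_n$ be its partial sums in random order. For a column $\mathbf u$ of Construction 2,
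$$\Pr(\langle\mathbf x,\mathbf u\rangle=0)=\frac{2+o(1)}{(1-\delta^2)L^2}\sum_{\delta L\le n\le L}n\Pr(W_n=0).\tag{8}$$

For $n$ in this range, split the event $\{W_n=0\}$ into two. Let $\mathcal J_n$ be the part on which one of the first $n$ terms is at most $-(1-\delta)n$, and let $\mathcal G_n$ be the rest.

*One large negative term.* Let $W^{(i)}$ be the walk formed without $x_i$. Its total is $K-x_i$. Lemma 2 with $z=-x_i$ gives $\sum_n\Pr(W^{(i)}_n=-x_i)\le\|\mathbf x^+\|^2/K$. Index $i$ lies among the first $n$ with probability $n/K$. Hence
$$\begin{aligned}\sum_nn\Pr(\mathcal J_n)&\le\sum_{i:x_i<0}\ \sum_{n\le\min\{L,\,|x_i|/(1-\delta)\}}\frac{n^2}K\Pr\big(W^{(i)}_{n-1}=-x_i\big)\\&\le\frac{\|\mathbf x^-\|^2\|\mathbf x^+\|^2}{(1-\delta)^2K^2}\le\frac{s^2}{4(1-\delta)^2}.\end{aligned}\tag{9}$$

*No large negative term.* We use a stopping argument as in [21]. Put $D_j=j-W_j$ and $h=\delta^2L/3$, and take $L$ large enough that $h\ge1$. Let $T$ be the first time at which $D_T\ge h$.

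On $\mathcal G_n$ we have $D_n=n$, $T\le n$ and $D_T\le h+1+(1-\delta)n$. Therefore $D_n-D_T\ge\delta n-h-1\ge h$. So $D$ must rise by $h$ twice, each time within $L$ steps.

By (7), for large $K$ the first rise has probability at most $2Ls/h^2$. Given the first $T\le L$ terms, the remaining terms have mean at least $1$ and squared norm at most $Ks$. So (7) gives the same bound for the conditional probability of the second rise. Thus
$$\Pr\Big(\bigcup_n\mathcal G_n\Big)\le\Big(\frac{2Ls}{h^2}\Big)^2\le\frac{324}{\delta^8M^2}.$$
Lemma 2 with $z=0$ now gives
$$\sum_nn\Pr(\mathcal G_n)\le\frac{324Ls}{\delta^8M^2}.\tag{10}$$

Combining (8)–(10), uniformly over $\mathbf x$ with $\gamma(\mathbf x)\ge M$,
$$\Pr(\langle\mathbf x,\mathbf u\rangle=0)\le\frac{1+o(1)}{1-\delta^2}\Big(\frac1{2(1-\delta)^2M^2}+\frac{648}{\delta^8M^3}\Big).$$

Choose $\delta$ with $(1-\delta^2)(1-\delta)^2(1+\zeta)^2>1$, and set $M=(1+\zeta)/\sqrt{2q}$. The second term is $O(q^{3/2})$. For small $q$, the right side is therefore eventually less than some fixed $q'<q$. Lemma 1 completes the proof. ∎

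## Appendix E: Proof of Theorem 4

Set $M=3a\,q^{-1/(a+1)}$, and call $(\mathcal B_1,\dots,\mathcal B_a)$ a *pattern*.

*Step 1: triangular equations.* Let $\mathbf x_0,\dots,\mathbf x_{a-1}\in\mathbb R^K$ be any vectors with $\gamma(\mathbf x_0)\ge M$. We show that a random pattern satisfies
$$\sum_{i=1}^j\mathbf x_{j-i}(\mathcal B_i)=0\quad\text{for all }j\in[a]\tag{11}$$
with probability at most $8q/9+o(1)$, uniformly in the vectors.

Scale all the vectors by one constant so that the entries of $\mathbf x_0$ sum to $K$. Then $s:=\|\mathbf x_0\|^2/K\le L/M$. Let $W_n$ be the partial sums of $\mathbf x_0$ in the worker's ordering.

Let $\mathcal H_j$ be the event that equation $j$ holds and that $\mathbf x_0(\mathcal B_1\cup\dots\cup\mathcal B_j)\le\sqrt{KL}$. By (7), $\max_{n\le L}W_n\le\sqrt{KL}$ with probability $1-o(1)$. It therefore suffices to bound $\Pr(\bigcap_j\mathcal H_j)$.

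For the first equation, Lemma 2 and (7) give
$$\Pr(\mathcal H_1)\le\frac1\ell\sum_{n=\ell+1}^{2\ell}\Pr(W_n=0)\le\frac s\ell\Pr\Big(\max_{n\le2\ell}|W_n-n|\ge\ell\Big)\le(2+o(1))\frac{s^2}{\ell^2}.$$

For $j\ge2$, condition on $\mathcal B_1,\dots,\mathcal B_{j-1}$, and let $\sigma$ be the sum of the unused entries of $\mathbf x_0$. Equation $j$ prescribes a value $z$ for $\mathbf x_0(\mathcal B_j)$. The event $\mathcal H_j$ is impossible unless $\sigma-z\ge K-\sqrt{KL}$. In that case, Lemma 2 applied to the unused entries bounds its conditional probability by $(1+o(1))s/\ell$.

Multiplying these bounds, (11) holds with probability at most
$$2\Big(\frac{a+1}M\Big)^{a+1}+o(1)=2q\Big(\frac{a+1}{3a}\Big)^{a+1}+o(1)\le\frac{8q}9+o(1).$$

*Step 2: choosing $\epsilon$.* Fix $K$ and $L$ far enough along the sequence that this bound is below $0.9q$. Let $\mathcal P$ be any set of patterns of probability at least $0.9q$. Let $\mathbf x(\epsilon)$ be the projection of $\mathbf 1$ onto the orthogonal complement of the corresponding columns.

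Choose a basis among these columns over the field $\mathbb R(\epsilon)$. It remains a basis of their span for all but finitely many real $\epsilon$. By the projection formula, $\mathbf x(\epsilon)$ is a rational function of $\epsilon$ for small $\epsilon>0$. Its norm is at most $\sqrt K$, so it has no pole at $0$ and has an expansion $\sum_{k\ge0}\epsilon^k\mathbf x_k$.

Comparing coefficients in the orthogonality relations shows that every pattern in $\mathcal P$ satisfies (11). By Step 1, $\gamma(\mathbf x_0)<M$. The identity $\langle\mathbf x(\epsilon),\mathbf 1\rangle=\|\mathbf x(\epsilon)\|^2$ passes to the limit $\epsilon\to0$, so
$$\gamma(\mathbf x(\epsilon))=\frac LK\|\mathbf x(\epsilon)\|^2\to\gamma(\mathbf x_0)<M.$$

There are finitely many sets $\mathcal P$, so every sufficiently small $\epsilon$ works for all of them. The column distribution $\mathcal D$ then has $e_{0.9q}(\mathcal D)<M$, and Lemma 1 applies. ∎

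## Appendix F: Proof of Theorem 5

In each part, $A>0$ is a constant and $\mathcal T$ is a uniformly random set of $h=\lfloor AK/L\rfloor$ rows. By (1), $h\to\infty$ and $h/K\to0$. We find a vector of high score that is orthogonal to at least $qN$ columns, and apply (2).

*Part 1.* Take $A<\ln(1/q)$. Each column vanishes on $\mathcal T$ with probability at least $\binom{K-h}L/\binom KL\to e^{-A}>q$. Hence, for some $\mathcal T$, the vector $\mathbf 1_{\mathcal T}$ is orthogonal to at least $qN$ columns. Its score tends to $A$. Let $A\uparrow\ln(1/q)$.

*Part 2.* By part 1, we may assume $q<1/e$. Take $A\in(c,1)$ and $\mathbf x=\mathbf 1-L\mathbf 1_{\mathcal T}$. This vector is orthogonal to every balanced column whose support meets $\mathcal T$ exactly once. For each column, that event has probability tending to $Ae^{-A}>q$. Moreover,
$$\gamma(\mathbf x)=\frac LK\cdot\frac{(K-Lh)^2}{K-h+h(L-1)^2}\to\frac{(1-A)^2}A.$$
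Choose $\mathcal T$ by averaging, and let $A\downarrow c$.

The remaining parts use the following attack.

**Lemma 3.** Fix $a$, $n$ and $A$, and let $\mathcal T$ be any set of $h$ rows of an $a$-letter code. Suppose that a fraction $f$ of the columns have the same multiset of $n$ nonzero entries on $\mathcal T$. Then some vector of score at least $A/2-o(1)$ is orthogonal to a fraction at least $fw-o(1)$ of the columns. Here $w=1$ for $n=0$, and $w=1/(9an)$ for $n\ge1$. For $a=1$, one may also take $w=1/(n+2\sqrt n+2)$.

*Proof:* For $n=0$, use $\mathbf 1_{\mathcal T}$. Otherwise, let $\sigma$ be the sum of the multiset. Choose a letter $v$ in it, of multiplicity $k$, that maximizes $kv^2$. Put
$$r=\frac\sigma v,\qquad\rho=\frac1{ak(n+2\sqrt n)}.$$
Cauchy–Schwarz gives $r^2\le akn$, so $\rho(r^2+2|r|)\le1$.

Let $\mathcal B$ be a uniformly random subset of $\mathcal T$ of size $\lfloor\rho h\rfloor=\rho'h$. Put $\mathbf x=\mathbf 1_{\mathcal T}-r\mathbf 1_{\mathcal B}$. Since $\rho'(r^2+2r)\le1$,
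$$\frac{\langle\mathbf x,\mathbf 1\rangle^2}{\|\mathbf x\|^2}=h\,\frac{(1-\rho'r)^2}{1-2\rho'r+\rho'r^2}\ge\frac h2.$$

One of the given columns is orthogonal to $\mathbf x$ whenever $\mathcal B$ meets its support in exactly one row and the entry there is $v$. This has probability $k\rho(1-\rho)^{n-1}+o(1)$, where the error term does not depend on the values of the letters.

Since $\rho\le1/n$, the main term is at least $1/(3ean)\ge1/(9an)$. For $a=1$ we have $k=n$. Writing $m=n+2\sqrt n\ge3$, the main term is then at least $(1-1/m)/m\ge1/(m+2)$. Averaging over $\mathcal B$ proves the lemma. ∎

The number of nonzero entries of a given column on a random $\mathcal T$ is hypergeometric, with mean and variance at most $A$.

*Part 3.* Take $A=(1-\zeta)\sqrt{2/q}$ and $n_0=\lfloor A+A^{2/3}\rfloor$. Let $f_n$ be the fraction of columns with exactly $n$ ones on $\mathcal T$. By Chebyshev's inequality, some $\mathcal T$ has $\sum_{n\le n_0}f_n\ge1-A^{-1/3}$. For this $\mathcal T$,
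$$\max_{n\le n_0}\frac{f_n}{n+2\sqrt n+2}\ge\frac{1-A^{-1/3}}{\sum_{n=0}^{n_0}(n+2\sqrt n+2)}=\frac{2-O(A^{-1/3})}{A^2}.$$
This exceeds $q$ when $q$ is small. Lemma 3 gives $\liminf e_q\ge A/2=(1-\zeta)/\sqrt{2q}$.

*Part 4.* Take $A=a\,q^{-1/(a+1)}/25$. If $A<a$, then $A/2<\ln(1/q)$, and part 1 suffices.

Suppose $A\ge a$. By Markov's inequality, for some $\mathcal T$ at least half of the columns have at most $2A$ nonzero entries on $\mathcal T$. The number of possible multisets for these columns is at most
$$\binom{\lfloor2A\rfloor+a}a\le\Big(\frac{3eA}a\Big)^a.$$
Apply Lemma 3 to the most frequent one, for which $w\ge1/(18aA)$. Up to $o(1)$, the fraction of orthogonal columns is at least
$$\frac1{36aA}\Big(\frac a{3eA}\Big)^a=\frac e{12a^2}\Big(\frac{25}{3e}\Big)^{a+1}q>q.$$
The last inequality uses $25/(3e)>3$ and $3^{a+1}\ge27a^2/4$ for integers $a\ge1$. Hence $\liminf e_q\ge A/2=\frac1{50}a\,q^{-1/(a+1)}$. ∎
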